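# Continuous and Lipschitz extensions of monotone mappings in a Hilbert space

Claude

*Autonomous unpublished manuscript*

## Abstract

Half-space projection methods for variational inequalities evaluate the underlying mapping outside the feasible set. We study when a monotone mapping $f$, given on a subset $E$ of a real Hilbert space, has a continuous monotone extension to the whole space. For bounded $E$ and bounded $f$, we obtain necessary and sufficient conditions for a continuous, and for a uniformly continuous, monotone extension. If $E$ is compact and convex and $f$ is continuous, the condition is that $f$ be affine on every segment $[a,b]$ with $\langle f(a)-f(b),a-b\rangle=0$. For continuous $f$ on a compact subset of $\mathbb R^n$, it suffices to test $n+1$ points at a time, and this number is optimal for $n\ge2$. For arbitrary $E$, an infinite family of quadratic inequalities characterizes the existence of an $L$-Lipschitz monotone extension. For Lipschitz mappings on closed convex subsets of $\mathbb R^n$, a single three-point inequality suffices, at the cost of a factor depending on $n$ in the Lipschitz constant.

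**MSC:** 47H05; 47J20; 54C20; 90C25

**Keywords:** variational inequalities; monotone mapping; continuous extension; Lipschitz extension; firmly nonexpansive mapping; interpolation conditions

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $E\subset H$ is nonempty, and $B(x,\rho)$ is the closed ball with center $x$ and radius $\rho$. A mapping $f:E\to H$ is *monotone* if
$$\gamma(a,b):=\langle f(a)-f(b),a-b\rangle\ge0\qquad\text{for all }a,b\in E.$$
When $E=C$ is closed and convex, $P_C$ denotes the metric projection onto $C$, and the variational inequality for $f$ asks for $x^*\in C$ with
$$\langle f(x^*),y-x^*\rangle\ge0\qquad\text{for all }y\in C.\tag{1.1}$$

Problem (1.1) involves only the values of $f$ on $C$, and the double projection method of Solodov and Svaiter [1] uses no others. This changes once projections onto $C$ are replaced by projections onto half-spaces, as in [2]. Zheng [3] starts from a mapping $f:C\to H$ and uses the update
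$$x^{k+1}=P_{C_k\cap H_k}(x^k),$$
where $C_k\supset C$ and $H_k$ are half-spaces. The next iteration evaluates $f$ at $x^{k+1}$, which need not belong to $C$. Accordingly, the analysis in [3] requires $f$ to be continuous on $H$, to be bounded on bounded sets, and to satisfy a monotonicity-type inequality outside $C$. Methods that dispense with $P_C$ entirely either use monotonicity at infeasible points [4, 5] or restore feasibility before each evaluation [6]. This leads to the following question.

**Problem 1.1** Which monotone mappings $f:E\to H$ are restrictions of continuous, uniformly continuous, or Lipschitz monotone mappings $F:H\to H$?

The classical theorems preserve one property at a time. Lipschitz mappings have Lipschitz extensions by the Kirszbraun–Valentine theorem, and monotone mappings have maximal monotone extensions, which may be multivalued; see [7–9]. Ryu *et al.* [10] showed that monotonicity and a given Lipschitz constant cannot always be preserved together. Rubbens *et al.* [11] derived stronger necessary conditions by adjoining one point at a time. For gradients of convex functions, with the function values also prescribed, extension criteria were obtained by Azagra and Mudarra [12] and by Taylor *et al.* [13]. Those arguments use a potential, which a general monotone mapping does not have.

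We solve the continuous and uniformly continuous cases of Problem 1.1 for bounded $E$ and bounded $f$, in every Hilbert space (Theorem 4.1). The criterion becomes a three-point condition for uniformly continuous mappings on bounded convex sets (Theorem 4.2). It becomes an $(n+1)$-point condition for continuous mappings on compact subsets of $\mathbb R^n$ (Theorem 4.3). In the Lipschitz case we give exact conditions, infinite in number, for arbitrary $E$ (Theorem 5.1). We then show that a Lipschitz monotone mapping on a closed convex set $C\subset\mathbb R^n$ has a Lipschitz monotone extension if and only if, for some $L>0$,
$$\Big\|\frac{f(a)+f(b)}2-f\Big(\frac{a+b}2\Big)\Big\|^2\le L\,\langle f(a)-f(b),a-b\rangle\qquad\text{for all }a,b\in C\tag{1.2}$$
(Theorem 6.1).

Two ideas in the proofs come from earlier work. The use of duality and reversible Markov chains in extension problems goes back to Ball [14]. Guéritaud and Kassel [15] averaged Lipschitz extensions in hyperbolic space to remove all unforced stretching; Theorem 4.3 is a relative of their result, and the corresponding average of monotone operators is the resolvent average [16]. The main new step is Lemma 4.1, which produces one extension that is uniformly nondegenerate on a noncompact family of pairs, with a bound independent of the dimension.

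## 2 Preliminaries

In this section $f:E\to H$ is monotone. A *mixture* is a finitely supported probability measure $\mu$ on $E$. We put
$$x_\mu=\sum_a\mu(a)a,\qquad f_\mu=\sum_a\mu(a)f(a),\qquad \varepsilon_\mu=\sum_a\mu(a)\langle f(a),a\rangle-\langle f_\mu,x_\mu\rangle .$$
For mixtures $\mu,\nu$ and $x,u\in H$, expansion gives
$$\sum_a\mu(a)\langle f(a)-u,a-x\rangle=\varepsilon_\mu+\langle f_\mu-u,x_\mu-x\rangle,\tag{2.1}$$
$$\sum_{a,b}\mu(a)\nu(b)\gamma(a,b)=\varepsilon_\mu+\varepsilon_\nu+\langle f_\mu-f_\nu,x_\mu-x_\nu\rangle.\tag{2.2}$$
In particular, $\varepsilon_\mu=\frac12\sum_{a,b}\mu(a)\mu(b)\gamma(a,b)\ge0$, and $\nu\le t\mu$ implies $\varepsilon_\nu\le t^2\varepsilon_\mu$. If $H=\mathbb R^n$, Carathéodory's theorem in $\mathbb R^{2n+1}$ shows that every triple $(x_\mu,f_\mu,\varepsilon_\mu)$ is attained by a mixture with at most $2n+2$ atoms.

The first lemma is a form of the transportation formula for $\varepsilon$-enlargements; compare [17, 18].

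**Lemma 2.1** *Let $\mu$ be a mixture, $\rho>0$, and $F$ a monotone extension of $f$ to $E\cup B(x_\mu,\rho)$. Then*
$$\|f_\mu-F(x_\mu)\|\le\frac{\varepsilon_\mu}{\rho}+\sup_{\|h\|\le\rho}\|F(x_\mu+h)-F(x_\mu)\|.$$
*If $F$ is monotone and $L$-Lipschitz on $H$, then $\|f_\mu-F(x_\mu)\|^2\le4L\varepsilon_\mu$.*

*Proof* By (2.1) with $x=x_\mu+h$ and $u=F(x)$, we have $\langle f_\mu-F(x_\mu+h),h\rangle\le\varepsilon_\mu$. Take $h$ of length $\rho$ in the direction of $f_\mu-F(x_\mu)$. For the second assertion, minimize over $\rho$. □

Following Minty [7], we describe extensions through their resolvents. Let $\mathcal J$ be the set of mappings $J:H\to H$ such that
$$J(a+f(a))=a\quad(a\in E),\qquad\langle Jp-Jq,p-q\rangle\ge\|Jp-Jq\|^2\quad(p,q\in H).\tag{2.3}$$
Note that $a\mapsto a+f(a)$ is injective. The following facts are standard; see [9].

**Lemma 2.2** *The set $\mathcal J$ is nonempty and closed under countable convex combinations. Every $J\in\mathcal J$ has the following properties.*

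1. *$J$ and $I-J$ are monotone and nonexpansive.*
2. *The set $\{(Jp,p-Jp):p\in H\}$ is monotone and contains the graph of $f$.*
3. *If $\langle Jp-Jq,p-q\rangle/\|p-q\|\to\infty$ as $\|p\|\to\infty$ for some $q$, then $J$ is onto.*

A *network* consists of a finite vertex set $V$, a nonempty subset $A\subset V$ of *terminals*, identified with distinct points of $E$, and a conductance $k_e=k_{vv'}>0$ for each pair $e=\{v,v'\}$ of distinct vertices. The vertices outside $A$ are called *free*. For scalar or $H$-valued functions on $V$, write $\Delta_eu=u_v-u_{v'}$, with a fixed orientation of $e$, and
$$(\mathcal Lu)_v=\sum_{v'\ne v}k_{vv'}(u_v-u_{v'}),\qquad K(u,u')=\sum_ek_e\langle\Delta_eu,\Delta_eu'\rangle=\sum_v\langle u_v,(\mathcal Lu')_v\rangle .$$
We abbreviate $K(u)=K(u,u)$. For other edge weights $w_e\ge0$, we put $W(u)=\sum_ew_e\|\Delta_eu\|^2$.

A function $u$ is *harmonic* if $\mathcal Lu=0$ at all free vertices. In that case
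$$K(u,y)=0\quad\text{whenever }y=0\text{ on }A.\tag{2.4}$$
We use the maximum principle: if $s_v\ge0$, $(\mathcal Lu)_v+s_vu_v\ge0$ at all free vertices, and $u\ge0$ on $A$, then $u\ge0$ on $V$. It also gives unique solvability of the corresponding Dirichlet problems. See [19] for background.

For $b\in A$, let $v\mapsto\mu_v(b)$ be the harmonic function equal to $1$ at $b$ and to $0$ at the other terminals. Each $\mu_v$ is a mixture, and we write $x_v,f_v,\varepsilon_v$ for the associated quantities. Thus $x$ and $f$ are the harmonic functions with terminal values $a$ and $f(a)$. For distinct $a,b\in A$, the *effective conductance* is
$$Y_{ab}=\sum_{v\ne a}k_{av}\mu_v(b)=-K(\mu(a),\mu(b))=Y_{ba}\ge0.\tag{2.5}$$
Since $(\mathcal Lf)_a=\sum_{b\ne a}Y_{ab}(f(a)-f(b))$, we obtain
$$D:=K(x,f)=\frac12\sum_{a\ne b}Y_{ab}\,\gamma(a,b)\ge0.\tag{2.6}$$

## 3 The simultaneous extension principle

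We consider the following conditions on a monotone mapping $f:E\to H$. All limits are in norm.

**Assumption**

- (A1) The sets $E$ and $f(E)$ are bounded.
- (A2) If $\mu^j$ are mixtures such that $x_{\mu^j}$ converges and $\varepsilon_{\mu^j}\to0$, then $f_{\mu^j}$ converges.
- (A3) If $\mu^j,\nu^j$ are mixtures with $\|x_{\mu^j}-x_{\nu^j}\|+\varepsilon_{\mu^j}+\varepsilon_{\nu^j}\to0$, then $\|f_{\mu^j}-f_{\nu^j}\|\to0$.

**Remark 3.1** (1) Under (A1), replacing $E$ by $E/R$ and $f$ by $f(R\,\cdot)/R$ allows us to assume
$$\|a\|+\|f(a)\|\le1\qquad(a\in E).\tag{3.1}$$
Then $\gamma\le1$ on $E\times E$.

(2) Condition (A2) can fail for a polynomial mapping on a rectangle. Let
$$f(s,t)=(2st,-s^2),\qquad(s,t)\in[-1,1]\times[0,1].\tag{3.2}$$
This is the saddle operator of the Lagrangian $ts^2$. It is monotone because the symmetric part of its Jacobian is $\operatorname{diag}(2t,0)$. The uniform mixture on $(\pm1,0)$ has $x_\mu=0$, $\varepsilon_\mu=0$ and $f_\mu=(0,-1)\ne f(0)$. By Lemma 2.1, $f$ has no continuous monotone extension to any neighborhood of the rectangle.

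An extension is continuous when its resolvent has a continuous inverse. We therefore look for $J\in\mathcal J$ that keeps many pairs of points apart at once. The next lemma shows that every obstruction comes from a network.

**Lemma 3.1** *Let $\mathcal T$ be a set of unordered pairs of distinct points of $H$, and let $\tau:\mathcal T\to[0,\infty)$. Suppose that no $J\in\mathcal J$ satisfies*
$$\langle Jp-Jq,p-q\rangle\ge\tau(p,q)\qquad\text{for all }\{p,q\}\in\mathcal T.\tag{3.3}$$
*Then there are a network, distinct points $p_v\in H$ $(v\in V)$ and weights $0\le w_e\le k_e$ such that:*

1. *$p_a=a+f(a)$ for $a\in A$, and $p_v\notin(I+f)(E)$ for free $v$;*
2. *$w_e=0$ unless $e=\{v,v'\}$ is a test edge, meaning that $\{p_v,p_{v'}\}\in\mathcal T$;*
3. *with $y_v=p_v-x_v-f_v$ and $\tau_e=\tau(p_v,p_{v'})$,*
$$W\big(x+\tfrac12y\big)+\tfrac14K(y)+D<\sum_{e\ \mathrm{test}}w_e\tau_e.\tag{3.4}$$

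*Proof* Fix $a_0\in E$ and put $p_0=a_0+f(a_0)$. The product $\prod_{p\in H}B(a_0,\|p-p_0\|)$ is compact in the product of the weak topologies. Each individual condition in (2.3) and (3.3) defines a closed subset, so finitely many of them have no common solution in this product.

Let $\{p_v:v\in V\}$ consist of $p_0$ and the points occurring in those conditions, and define the terminals by property 1. Then no function $J:V\to H$ with $J_a=a$ on $A$ satisfies both
$$\langle\Delta_eJ,\Delta_e(p-J)\rangle\ge0\ \text{ for all }e,\qquad\langle\Delta_eJ,\Delta_ep\rangle-\tau_e\ge0\ \text{ for all test edges }e.$$
Indeed, the first family of inequalities would place each $J_v$ in the corresponding ball.

The left-hand sides are concave and continuous in $J$. Restrict them to the compact convex set $\Omega$ of functions with $J_a=a$ on $A$ and
$$2J_v-p_v\in\operatorname{conv}\{a-f(a):a\in A\}\qquad(v\in V).$$
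The minimax theorem gives multipliers $\lambda_e\ge0$ and $w_e\ge0$, the latter supported on test edges, such that
$$\sum_e\lambda_e\langle\Delta_eJ,\Delta_e(p-J)\rangle+\sum_ew_e\langle\Delta_eJ,\Delta_ep\rangle<\sum_{e\ \mathrm{test}}w_e\tau_e\qquad(J\in\Omega).$$
Since $\Omega$ is compact, we may increase the $\lambda_e$ slightly so that all are positive. With $k_e=\lambda_e+w_e$, the left-hand side equals $K(J,p-J)+W(J)$.

Take $J=x+\frac12y$. It lies in $\Omega$ because $2J_v-p_v=x_v-f_v$ and $y=0$ on $A$. By (2.4),
$$K(J,p-J)=K\big(x+\tfrac12y,f+\tfrac12y\big)=D+\tfrac14K(y).$$
This proves (3.4). □

## 4 Existence of continuous monotone extensions

For $\delta,\eta>0$, let $P(\delta,\eta)$ be the set of $p\in H$ such that, for all mixtures $\mu,\nu$,
$$\max\{\|x_\mu+f_\mu-p\|,\ \|x_\mu-x_\nu\|,\ \varepsilon_\mu,\ \varepsilon_\nu\}\le\eta\quad\Longrightarrow\quad\|f_\mu-f_\nu\|\le\delta .$$

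**Lemma 4.1** *Let $f$ be monotone and satisfy (3.1), and let $0<\eta\le\delta\le1$. There is $J\in\mathcal J$ such that*
$$\langle Jp-Jq,p-q\rangle\ge\tau:=(\delta\eta/4)^2\qquad\text{whenever }p\in P(\delta,\eta)\text{ and }\|p-q\|=4\delta .$$

*Proof* Suppose not, and apply Lemma 3.1 to these pairs. The left-hand side of (3.4) is nonnegative, so $w\ne0$. Rescale $k$ and $w$ so that $\sum_ew_e=1$. Then
$$D<\tau,\qquad W(y)\le K(y)<4\tau,\qquad W(x)<4\tau.\tag{4.1}$$

Call a test edge *good* if $\|\Delta_ex\|\le\eta$ and $\|\Delta_ey\|\le\eta$. By (4.1), the other test edges have total weight at most $8\tau/\eta^2\le\frac12$. On a good edge,
$$\|\Delta_ef\|\ge4\delta-2\eta\ge2\delta.\tag{4.2}$$
Let $m_v$ be the sum of $w_e$ over the good edges containing $v$. Then $\sum_vm_v\le2$.

Consider a good edge $\{v,v'\}$, labeled so that $p_v\in P(\delta,\eta)$. By (4.2), one of $\|y_v\|$, $\varepsilon_v$, $\varepsilon_{v'}$ exceeds $\eta$. Summing over the good edges gives
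$$\sum_vm_v\Big(\frac{\|y_v\|^2}{\eta^2}+\frac{\varepsilon_v}\eta\Big)\ge\frac12.\tag{4.3}$$
Terminals contribute nothing to this sum. We bound its two parts separately.

Put $g_v=2-\|f_v\|^2\in[1,2]$. At a free vertex, harmonicity of $f$ and (4.2) give
$$(\mathcal Lg)_v=\sum_{v'\ne v}k_{vv'}\|f_v-f_{v'}\|^2\ge4\delta^2m_v.\tag{4.4}$$
By the arithmetic–geometric mean inequality,
$$(g_v-g_{v'})\Big(\frac{\|y_v\|^2}{g_v}-\frac{\|y_{v'}\|^2}{g_{v'}}\Big)\le(\|y_v\|-\|y_{v'}\|)^2\le\|y_v-y_{v'}\|^2.$$
Since $y=0$ on $A$, it follows that
$$2\delta^2\sum_vm_v\|y_v\|^2\le\sum_v(\mathcal Lg)_v\frac{\|y_v\|^2}{g_v}=K\Big(g,\frac{\|y\|^2}g\Big)\le K(y)<4\tau.\tag{4.5}$$

To bound $\varepsilon_v$, let $s=2\delta\sqrt\tau$. For $b\in A$, let $\pi(b)$ agree with $\mu(b)$ on $A$ and satisfy
$$(\mathcal L\pi(b))_v+sm_v\pi_v(b)=0\qquad\text{at all free vertices}.$$
The maximum principle gives $0\le\pi_v(b)\le\mu_v(b)$. The missing mass $\ell_v=1-\sum_b\pi_v(b)$ vanishes on $A$. By (4.4), at free vertices it satisfies
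$$(\mathcal L\ell)_v=sm_v(1-\ell_v)\le\frac s{4\delta^2}(\mathcal Lg)_v.$$
Another application of the maximum principle yields
$$\ell_v\le\frac s{4\delta^2}(g_v-1)\le\frac s{4\delta^2}.\tag{4.6}$$

For distinct $a,b\in A$, compute $K(\mu(a),\pi(b))$ by applying $\mathcal L$ to each argument in turn:
$$-Y_{ab}=(\mathcal L\pi(b))_a-s\sum_{v\ \mathrm{free}}m_v\mu_v(a)\pi_v(b).$$
The first term on the right is nonpositive, because $\pi_a(b)=0$ and $\pi(b)\ge0$. Hence
$$\sum_{v\ \mathrm{free}}m_v\mu_v(a)\pi_v(b)\le Y_{ab}/s.\tag{4.7}$$
Since $0\le\gamma\le1$, we also have
$$\varepsilon_v\le\frac12\sum_{a\ne b}\mu_v(a)\pi_v(b)\gamma(a,b)+\frac12\ell_v.$$
Combining this with (2.6), (4.6) and (4.7), we obtain
$$\sum_vm_v\varepsilon_v\le\frac Ds+\frac s{4\delta^2}\le\frac{\sqrt\tau}\delta.\tag{4.8}$$

By (4.5) and (4.8), the left-hand side of (4.3) is at most
$$\frac{2\tau}{\delta^2\eta^2}+\frac{\sqrt\tau}{\delta\eta}=\frac18+\frac14<\frac12,$$
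a contradiction. □

**Theorem 4.1** *Let $f:E\to H$ be monotone and satisfy (A1).*

1. *$f$ has a continuous monotone extension $F:H\to H$ if and only if (A2) holds.*
2. *$f$ has a uniformly continuous monotone extension $F:H\to H$ if and only if (A3) holds.*

*In both cases $F$ can be chosen with at most linear growth, and hence bounded on bounded sets.*

*Proof* Let $F$ be a continuous monotone extension, and suppose that $x_{\mu^j}\to x$ and $\varepsilon_{\mu^j}\to0$. In Lemma 2.1, let first $j\to\infty$ and then $\rho\to0$. This gives $f_{\mu^j}\to F(x)$, so (A2) holds. If $F$ is uniformly continuous, even just on bounded sets, the same argument gives $f_{\mu^j}-F(x_{\mu^j})\to0$ whenever $\varepsilon_{\mu^j}\to0$. This implies (A3).

For sufficiency, assume (3.1). Condition (A3) says that for every $\delta>0$ there is $\eta>0$ with $P(\delta,\eta)=H$. We claim that (A2) implies
$$H=\bigcup_{\eta>0}P(\delta,\eta)\qquad\text{for every }\delta>0.\tag{4.9}$$
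Otherwise there are $p\in H$ and mixtures $\mu^j,\nu^j$ with
$$p^j:=x_{\mu^j}+f_{\mu^j}\to p,\qquad\|x_{\mu^j}-x_{\nu^j}\|+\varepsilon_{\mu^j}+\varepsilon_{\nu^j}\to0,\qquad\|f_{\mu^j}-f_{\nu^j}\|>\delta.$$
Take any $\tilde J\in\mathcal J$. Identity (2.1) with $(x,u)=(\tilde Jp^j,p^j-\tilde Jp^j)$ gives $\|x_{\mu^j}-\tilde Jp^j\|^2\le\varepsilon_{\mu^j}$. Thus both $x_{\mu^j}$ and $x_{\nu^j}$ converge to $\tilde Jp$. The sequence $\mu^1,\nu^1,\mu^2,\nu^2,\dots$ then violates (A2). This proves (4.9).

For integers $j\ge i\ge1$, let $J_{ij}$ be given by Lemma 4.1 with $\delta=1/i$ and $\eta=1/j$, and write $\tau_{ij}$ for the corresponding bound. There is also $J_0\in\mathcal J$ with
$$\langle J_0p-J_0q,p-q\rangle\ge\tfrac1{16}\|p-q\|^2\qquad\text{whenever }\|p-q\|\ge4.\tag{4.10}$$
Indeed, on the test edges for these pairs, (3.1) gives $\|\Delta_ey\|\ge\|\Delta_ep\|-2\ge\frac12\|\Delta_ep\|$. Hence $\frac14K(y)\ge\frac1{16}W(p)$, which excludes (3.4).

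Choose $\alpha_{ij}>0$ with sum $\frac12$, and put
$$J=\tfrac12J_0+\sum_{j\ge i\ge1}\alpha_{ij}J_{ij}\in\mathcal J.$$
All summands are monotone. By (4.10) and Lemma 2.2, $J$ is onto and $\|p\|\le\max\{4,\,32\|Jp-J(0)\|\}$.

Let $p\in P(1/i,1/j)$ with $j\ge i$, and let $\|q-p\|\ge4/i$. Put $h=(q-p)/\|q-p\|$ and $q'=p+(4/i)h$. Monotonicity gives $\langle Jq-Jq',h\rangle\ge0$, and therefore
$$\|Jq-Jp\|\ge\langle Jq'-Jp,h\rangle\ge\frac i4\,\alpha_{ij}\tau_{ij}>0.$$
Under (A2), a suitable $j$ exists for every $p$ and $i$, by (4.9). Thus $J$ is injective and $J^{-1}$ is continuous. Under (A3), $j$ can be chosen independently of $p$, so $J^{-1}$ is uniformly continuous. By Lemma 2.2(2), $F=J^{-1}-I$ is the required extension. □

On a convex set, only mixtures of two points need to be examined.

**Theorem 4.2** *Let $C\subset H$ be nonempty, bounded and convex, and let $f:C\to H$ be monotone and uniformly continuous. Then $f$ has a uniformly continuous monotone extension to $H$ if and only if, for all sequences $a^j,b^j\in C$,*
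$$\gamma(a^j,b^j)\to0\quad\Longrightarrow\quad\frac{f(a^j)+f(b^j)}2-f\Big(\frac{a^j+b^j}2\Big)\to0.\tag{4.11}$$

*Proof* A uniformly continuous mapping on a bounded convex set is bounded, so we may assume (3.1). The uniform mixture on $\{a,b\}$ has $\varepsilon_\mu=\gamma(a,b)/4$. Hence (A3) implies (4.11).

Conversely, assume (4.11). By uniform continuity, (A3) will follow from
$$\varepsilon_{\mu^j}\to0\quad\Longrightarrow\quad f_{\mu^j}-f(x_{\mu^j})\to0.\tag{4.12}$$

First suppose that each $\mu^j$ is uniform on a list of $2^r$ points, with $r$ fixed and repetitions allowed. We use induction on $r$, the case $r=0$ being trivial. Suppressing $j$, split the list to write $\mu=\frac12(\mu'+\mu'')$. Then $\varepsilon_{\mu'},\varepsilon_{\mu''}\le4\varepsilon_\mu$, and (2.2) gives
$$\langle f_{\mu'}-f_{\mu''},x_{\mu'}-x_{\mu''}\rangle\le8\varepsilon_\mu.$$
By the induction hypothesis, $f_{\mu'}-f(x_{\mu'})\to0$ and $f_{\mu''}-f(x_{\mu''})\to0$. Since $C$ is bounded, $\gamma(x_{\mu'},x_{\mu''})\to0$. Now (4.11) completes the induction.

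For general mixtures we use Maurey's sampling argument [20]. Let $\nu$ be the empirical measure of $N=2^r$ independent samples from $\mu$. Then
$$\mathbb E\,\varepsilon_\nu\le\varepsilon_\mu,\qquad\mathbb E\big(\|x_\nu-x_\mu\|^2+\|f_\nu-f_\mu\|^2\big)\le1/N.$$
By Markov's inequality, some sample satisfies both bounds with an extra factor $3$. Choose such a sample for each $\mu^j$. If $\omega$ is the modulus of continuity of $f$, the first part gives
$$\limsup_{j\to\infty}\|f_{\mu^j}-f(x_{\mu^j})\|\le\sqrt{3/N}+\omega\big(\sqrt{3/N}\big).$$
Letting $r\to\infty$ proves (4.12). □

**Corollary 4.1**

1. *A continuous monotone mapping on a compact convex set $C\subset H$ has a continuous monotone extension to $H$ if and only if it is affine on every segment $[a,b]\subset C$ with $\gamma(a,b)=0$. In particular, this holds if the mapping is strictly monotone.*
2. *Every uniformly continuous monotone mapping on a closed ball of $H$ has a uniformly continuous monotone extension to $H$.*

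*Proof* In part 1, necessity follows from Lemma 2.1, since every mixture on $\{a,b\}$ has $\varepsilon_\mu=0$. Conversely, the stated condition implies (4.11) by compactness.

For part 2, fix $t>0$. If $\|a-b\|<t$, the difference in (4.11) has norm at most $\omega(t)$. If $\|a-b\|\ge t$, the given ball contains $B((a+b)/2,\rho_t)$ for some $\rho_t>0$ independent of $a,b$. Lemma 2.1 with $F=f$ then bounds that norm by $\gamma(a,b)/(4\rho)+\omega(\rho)$ for every $\rho\le\rho_t$. These two bounds imply (4.11). □

Call $S\subset E$ *null* if $\gamma=0$ on $S\times S$.

**Theorem 4.3** *Let $E\subset\mathbb R^n$ be compact, and let $f:E\to\mathbb R^n$ be continuous and monotone. The following are equivalent.*

1. *$f$ has a continuous monotone extension to $\mathbb R^n$.*
2. *The restriction of $f$ to any set of at most $n+1$ points has such an extension.*
3. *On every null subset of $E$, $f$ coincides with an affine mapping.*

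*Proof* Clearly 1 implies 2.

Suppose that 3 fails on a null set $S$. Then there is a finitely supported $\sigma:S\to\mathbb R$ with
$$\sum_a\sigma(a)=0,\qquad\sum_a\sigma(a)a=0,\qquad d:=\sum_a\sigma(a)f(a)\ne0.$$
For every $b\in S$,
$$0=\sum_a\sigma(a)\gamma(a,b)=\sum_a\sigma(a)\langle f(a),a\rangle-\langle d,b\rangle.$$
Thus $S$ lies in a hyperplane. Affine dependences with minimal support span all affine dependences, and in a hyperplane they involve at most $n+1$ points. We may therefore choose $\sigma$ with such a support and with $d\ne0$. Its normalized positive and negative parts are mixtures satisfying
$$x_\mu=x_\nu,\qquad\varepsilon_\mu=\varepsilon_\nu=0,\qquad f_\mu\ne f_\nu.\tag{4.13}$$
By Lemma 2.1, assertion 2 fails.

Finally, suppose that 1 fails. By Theorem 4.1, so does (A3). We may take the violating mixtures to have at most $2n+2$ atoms. Passing to a subsequence along which atoms and weights converge, we obtain mixtures satisfying (4.13). By (2.2), the union of their supports is null. Since $f$ is not affine on this union, 3 fails. □

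**Remark 4.1** For $n\ge2$, the number $n+1$ cannot be lowered. Let $h$ be a unit vector, and let $E$ consist of the $n$ vertices and the barycenter of an $(n-1)$-simplex in $h^\perp$. Put $f=0$ at the vertices and $f=th$ at the barycenter, with $t>0$. Then $E$ is null and $f$ is not affine, so there is no continuous monotone extension.

Any $n$ points of $E$ are affinely independent. On them, $f$ agrees with a mapping
$$x\mapsto(\langle g,x\rangle+\beta)h-\langle h,x\rangle g,\qquad g\perp h,\quad\|g\|=O(t),$$
whose linear part is skew. For small $t$, every proper restriction of $f$ therefore has a $1$-Lipschitz monotone extension.

## 5 The Lipschitz extension problem

By Remark 4.1, conditions that involve a fixed number of points cannot characterize Lipschitz monotone extendability from arbitrary sets in all dimensions. We now give a family of conditions that does, with the exact constant.

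A *complex network* is defined as in Section 2, except that
$$k_e=w_e+\mathrm i\lambda_e,\qquad w_e>0,\quad\lambda_e>0.$$
The inner product is extended complex bilinearly. If a scalar harmonic function $u$ vanishes on $A$, then $\sum_ek_e|\Delta_eu|^2=0$, and taking real parts gives $u=0$. Hence the Dirichlet problem remains uniquely solvable. Property (2.4) and the equalities in (2.5) still hold, with complex $Y_{ab}$. For harmonic $z$, the computation leading to (2.6) gives
$$K(z,z)=\frac12\sum_{a\ne b}Y_{ab}\langle z_a-z_b,z_a-z_b\rangle.\tag{5.1}$$

**Theorem 5.1** *Let $E\subset H$ be any nonempty set, $f:E\to H$ any mapping, and $L>0$. Then $f$ has an $L$-Lipschitz monotone extension to $H$ if and only if every complex network with terminals in $E$ satisfies*
$$\sum_{a\ne b}\Big[\operatorname{Re}Y_{ab}\,\big(L^2\|a-b\|^2-\|f(a)-f(b)\|^2\big)+2L\operatorname{Im}Y_{ab}\;\gamma(a,b)\Big]\ge0.\tag{5.2}$$

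*Proof* Replacing $f$ by $f/L$, assume that $L=1$. For $x,u:V\to H$ with terminal values $a$ and $f(a)$, put
$$Q(x,u)=\sum_e\Big[w_e\big(\|\Delta_ex\|^2-\|\Delta_eu\|^2\big)+2\lambda_e\langle\Delta_ex,\Delta_eu\rangle\Big]=\operatorname{Re}K(x-\mathrm iu,x-\mathrm iu).$$
Let $x^*-\mathrm iu^*$ be harmonic with terminal values $a-\mathrm if(a)$. By (5.1), $Q^*=Q(x^*,u^*)$ is half the left-hand side of (5.2). By (2.4),
$$Q(x^*,u)=Q^*-W(u-u^*),\qquad Q(x,u^*)=Q^*+W(x-x^*).\tag{5.3}$$

If $F$ is a $1$-Lipschitz monotone extension, take $u_v=F(x_v^*)$. Then $Q^*\ge Q(x^*,u)\ge0$.

Suppose that there is no such extension. Fix $a_0\in E$ and apply weak compactness to $\prod_{x\in H}B(f(a_0),\|x-a_0\|)$, as in Lemma 3.1. We obtain a finite set $V\subset H$ containing $a_0$ such that, with $A=V\cap E$ and $x_v=v$, the system
$$\|\Delta_eu\|^2-\|\Delta_ex\|^2\le0,\qquad-2\langle\Delta_ex,\Delta_eu\rangle\le0\qquad\text{for all }e$$
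has no solution with $u=f$ on $A$.

Restrict the values of $u$ to the finite-dimensional space $H_0=\operatorname{span}(V\cup f(A))$. The convex functions in this system have no common direction of recession, since the first family has bounded sublevel sets. By [21, Theorem 21.3], an inconsistent system of this kind has a nonnegative combination that is bounded below by a positive constant. Thus there are $w_e,\lambda_e\ge0$ with $\sup_uQ(x,u)<0$.

The expression $Q(x,u)$ formed with all weights equal to $1$ is bounded above in $u$. We may therefore add a small positive number to every weight and keep the supremum negative. In the resulting complex network, $u^*$ takes values in $H_0$. Hence (5.3) gives $Q^*\le Q(x,u^*)<0$. □

**Remark 5.1** The coefficients $Y_{ab}$ depend only on the network, so each condition (5.2) is linear in the Gram matrix of the data. This is the form used in performance estimation [10, 13]. Networks without free vertices give only the pairwise monotonicity and Lipschitz inequalities. Networks with one free vertex give conditions for adjoining one point, which is the approach of [11].

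## 6 Existence of Lipschitz extensions from convex sets

In this section $C\subset\mathbb R^n$ is nonempty, closed and convex. It may be unbounded or have empty interior.

**Lemma 6.1** *Let $f:C\to\mathbb R^n$ be continuous and monotone, and let (1.2) hold with $L=1$. Then every mixture satisfies*
$$\|f_\mu-f(x_\mu)\|\le\kappa\sqrt{\varepsilon_\mu},\qquad\kappa=36(2n+2)^2.$$

*Proof* We first record a chord estimate. Suppose that $\gamma\le d^2$ on $S\times S$ for a segment $S\subset C$. Then $f$ differs by at most $2d$ from its affine interpolant between the endpoints of $S$. Indeed, a point where the deviation attains its maximum $d'$ is the midpoint of an endpoint and another point of $S$. Thus (1.2) gives $d'\le d'/2+d$.

We may assume that $\mu$ has $N\le2n+2$ atoms $a_i$ with weights $\mu_i>0$. After translating $C$ and subtracting a constant from $f$, we may also assume that $x_\mu=0$ and $f(0)=0$. Then
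$$\varepsilon:=\varepsilon_\mu=\sum_i\mu_i\gamma(a_i,0).$$

For $a\in C$, the function $s\mapsto\langle f(sa),a\rangle$ is nondecreasing on $[0,1]$, with values from $0$ to $\gamma(a,0)$. Hence $\gamma\le\rho\,\gamma(a,0)$ on pairs of points of $[0,\rho a]$, for $0<\rho\le1$. The chord estimate gives
$$\Big\|\frac{f(sa)}s-\frac{f(\rho a)}\rho\Big\|\le4\sqrt{\frac{\gamma(a,0)}\rho}\qquad(\rho/2\le s\le\rho).$$
Summing over the dyadic values $\rho\ge t$, we obtain $\|f(ta)-tf(a)\|\le14\sqrt{t\gamma(a,0)}$ for $0<t\le1$. In particular, the points $b_i=\frac12\mu_ia_i$ satisfy
$$\|f(b_i)-\tfrac12\mu_if(a_i)\|\le10\sqrt\varepsilon.\tag{6.1}$$

Next consider the convex set
$$Z=\Big\{\sum_i\theta_i\mu_ia_i:0\le\theta_i\le\tfrac12\Big\}.$$
Each $z\in Z$ equals $x_\nu$ for the mixture $\nu_i=\mu_i(1+\theta_i-\sum_l\theta_l\mu_l)$, which satisfies $\frac12\mu\le\nu\le\frac32\mu$. Let $z=x_\nu$ and $z'=x_{\nu'}$ be two such points. By (2.1),
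$$\sum_i\nu_i'\gamma(a_i,z)\le3\sum_i\nu_i\gamma(a_i,z)=3\varepsilon_\nu\le\tfrac{27}4\varepsilon,$$
and the same holds with the roles exchanged. On the other hand, (2.1) and (2.2) give
$$\sum_i\nu'_i\gamma(a_i,z)+\sum_i\nu_i\gamma(a_i,z')=\gamma(z,z')+\sum_{i,l}\nu_i\nu_l'\gamma(a_i,a_l).$$
Therefore $\gamma\le14\varepsilon$ on $Z\times Z$. On each segment of $Z$, the mapping $f$ is thus within $8\sqrt\varepsilon$ of its affine interpolant.

The points $b_i$ belong to $Z$ and have mean zero. Applying the last estimate to their successive partial means gives $\|N^{-1}\sum_if(b_i)\|\le8N\sqrt\varepsilon$. Together with (6.1), this yields
$$\|f_\mu\|\le(16N^2+20N)\sqrt\varepsilon\le\kappa\sqrt\varepsilon.\qquad\square$$

**Lemma 6.2** *Suppose in addition that $f$ is $1$-Lipschitz. Put $\beta=2+\kappa^2$ and $\Lambda=12\beta^2$. There is a monotone mapping $M:\mathbb R^n\to\mathbb R^n$ such that*
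$$\|M(x)-f(a)\|\le\Lambda\|x-a\|\qquad(x\in\mathbb R^n,\ a\in C).\tag{6.2}$$

*Proof* Let $\mathcal T$ consist of the pairs of distinct points with at least one member in $(I+f)(C)$, and put $\tau(p,q)=\|p-q\|^2/\Lambda$. Suppose that (3.3) has no solution in $\mathcal J$, and take the network from Lemma 3.1.

Every test edge can be written as $e=\{a,v\}$ with $a\in A$. By (2.1),
$$\Gamma_e:=\sum_b\mu_v(b)\gamma(a,b)=\varepsilon_v+\langle\Delta_ef,\Delta_ex\rangle.$$
Since $w_e\le k_e$, formulas (2.5) and (2.6) give $\sum_{e\ \mathrm{test}}w_e\Gamma_e\le2D$. By Lemma 6.1 and the Lipschitz condition,
$$\|\Delta_ef\|\le\|\Delta_ex\|+\kappa\sqrt{\varepsilon_v}\le\|\Delta_ex\|+\kappa\sqrt{\Gamma_e}+\tfrac12\|\Delta_ef\|+\tfrac12\kappa^2\|\Delta_ex\|.$$
Thus $\|\Delta_ef\|\le\beta\|\Delta_ex\|+2\kappa\sqrt{\Gamma_e}$, and so $\sqrt{W(f)}\le\beta\big(\sqrt{W(x)}+2\sqrt D\big)$. Writing $p=(x+\frac12y)+f+\frac12y$ and using the triangle inequality, we obtain
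$$\sqrt{W(p)}\le2\beta\Big(\sqrt{W(x+\tfrac12y)}+\tfrac12\sqrt{K(y)}+\sqrt D\Big).$$
By the Cauchy–Schwarz inequality, $W(p)/\Lambda$ is at most the left-hand side of (3.4). This is a contradiction.

Hence some $J\in\mathcal J$ satisfies (3.3). It is onto by Lemma 2.2(3). For each $x$, choose $q$ with $Jq=x$ and put $M(x)=q-x$. Then $M$ is monotone. Since $I-J$ is nonexpansive, (3.3) gives
$$\|M(x)-f(a)\|\le\|q-a-f(a)\|\le\Lambda\|x-a\|.\qquad\square$$

**Theorem 6.1** *Let $C\subset\mathbb R^n$ be nonempty, closed and convex, let $f:C\to\mathbb R^n$ be monotone, and let $L>0$.*

1. *If $f$ has an $L$-Lipschitz monotone extension to $\mathbb R^n$, then (1.2) holds.*
2. *If $f$ is $L$-Lipschitz and satisfies (1.2), then it has a $c_nL$-Lipschitz monotone extension to $\mathbb R^n$, where $c_n$ depends only on $n$.*

*Proof* Part 1 is Lemma 2.1 for the uniform mixture on $\{a,b\}$.

For part 2, replace $f$ by $f/L$ and take $M$ from Lemma 6.2. It agrees with $f$ on $C$ and is locally bounded. It is also measurable, since a monotone mapping on $\mathbb R^n$ is continuous almost everywhere [22, Chapter 12]. We smooth $M$ at a scale equal to the distance from $C$, and add a term that preserves monotonicity.

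Let $\xi$ be a random vector with a fixed smooth even density $\varphi$ supported in $B(0,1)$. For $s\ge0$, put
$$G(x,s)=\mathbb E\,M(x+s\xi),\qquad m(x,s)=\mathbb E\,\langle M(x+s\xi),\xi\rangle.$$
Symmetry of $\xi$ and monotonicity of $M$ give $m\ge0$. Monotonicity at the points $x+s\xi$ and $x'+s'\xi$ gives
$$\langle G(x,s)-G(x',s'),x-x'\rangle+\big(m(x,s)-m(x',s')\big)(s-s')\ge0.\tag{6.3}$$

Let $r(x)=\operatorname{dist}(x,C)$. Put $h(x)=(x-P_Cx)/r(x)$ outside $C$ and $h=0$ on $C$. Then $h(x)$ is a subgradient of the convex function $r$ at $x$. Define
$$F(x)=G(x,r(x))+m(x,r(x))\,h(x).$$
Clearly $F=f$ on $C$. Write $r,m,h$ for the values at $x$ and $r',m',h'$ for those at $x'$. Since $m,m'\ge0$, the subgradient inequality gives
$$\langle mh-m'h',x-x'\rangle\ge(m-m')(r-r').$$
Together with (6.3), this shows that $F$ is monotone.

It remains to bound the Lipschitz constant. Fix $x$ and put $a=P_Cx$. Since $\mathbb E\xi=0$, subtracting $f(a)$ from $M$ does not change $m$. Hence (6.2) gives, for every $z$,
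$$\|F(z)-f(a)\|\le2\Lambda\big(\|z-a\|+r(z)\big)\le4\Lambda\|z-a\|.$$
If $\|x-x'\|\ge r/2$, it follows that $\|F(x)-F(x')\|\le20\Lambda\|x-x'\|$.

Suppose that $\|x-x'\|<r/2$. The functions $G-f(a)$ and $m$ are integrals of $M(z)-f(a)$ against the kernels
$$s^{-n}\varphi\Big(\frac{z-x}s\Big),\qquad s^{-n}\varphi\Big(\frac{z-x}s\Big)\frac{z-x}s.$$
Along the segment from $(x,r)$ to $(x',r')$, these kernels are supported in $B(x,2r)$, where $\|M-f(a)\|\le3\Lambda r$. Their first derivatives in $(x,s)$ have $L^1$ norm $O(1/r)$, with constants depending only on $n$. Since $|r-r'|\le\|x-x'\|$, both $G$ and $m$ change by $O(\Lambda\|x-x'\|)$. Finally, $m\le3\Lambda r$ and $\|h-h'\|\le2\|x-x'\|/r$. Hence $\|F(x)-F(x')\|\le c_n\|x-x'\|$ in this case as well. □

**Remark 6.1** The continuous and Lipschitz criteria differ even for polynomial mappings. Add $(s^5,t)$ to the mapping (3.2). The sum is strictly monotone, so it has a continuous monotone extension by Corollary 4.1. At the points $(\pm s,0)$, however, (1.2) reads $s^4\le4Ls^6$, which fails for small $s$. Thus there is no Lipschitz monotone extension.

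## 7 Conclusion

Requiring a mapping to be continuous and monotone on the whole space, rather than on the feasible set, is a real restriction. For bounded sets and bounded mappings, Theorem 4.1 identifies it exactly. In particular, it costs nothing for uniformly continuous mappings on a ball, or for continuous strictly monotone mappings on a compact convex set. The Lipschitz restriction is described by (5.2) for arbitrary sets, and by (1.2), up to a factor depending on $n$, for closed convex subsets of $\mathbb R^n$.

These are existence results, and they do not provide an inexpensive way to evaluate the extension. The continuous problem for unbounded data is not settled here. We also do not know whether, in a fixed dimension, Lipschitz monotone extendability from an arbitrary set can be decided up to a constant factor by testing a bounded number of points at a time.

## References

1. Solodov, MV, Svaiter, BF: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765-776 (1999)
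2. Censor, Y, Gibali, A, Reich, S: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318-335 (2011)
3. Zheng, L: The subgradient double projection method for variational inequalities in a Hilbert space. Fixed Point Theory Appl. **2013**, 136 (2013)
4. Fukushima, M: A relaxed projection method for variational inequalities. Math. Program. **35**, 58-70 (1986)
5. Bello Cruz, JY, Iusem, AN: An explicit algorithm for monotone variational inequalities. Optimization **61**, 855-871 (2012)
6. Díaz Millán, R: A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. arXiv:2606.17640 (2026)
7. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
8. Bauschke, HH, Wang, X: Firmly nonexpansive and Kirszbraun-Valentine extensions: a constructive approach via monotone operator theory. arXiv:0807.1257 (2008)
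9. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
10. Ryu, EK, Taylor, AB, Bergeling, C, Giselsson, P: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. **30**, 2251-2271 (2020)
11. Rubbens, A, Hendrickx, JM, Taylor, AB: A constructive approach to strengthen algebraic descriptions of function and operator classes. Preprint (2025)
12. Azagra, D, Mudarra, C: Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. Proc. Lond. Math. Soc. **114**, 133-158 (2017)
13. Taylor, AB, Hendrickx, JM, Glineur, F: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307-345 (2017)
14. Ball, K: Markov chains, Riesz transforms and Lipschitz maps. Geom. Funct. Anal. **2**, 137-172 (1992)
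15. Guéritaud, F, Kassel, F: Maximally stretched laminations on geometrically finite hyperbolic manifolds. Geom. Topol. **21**, 693-840 (2017)
16. Bartz, S, Bauschke, HH, Moffat, SM, Wang, X: The resolvent average of monotone operators: dominant and recessive properties. SIAM J. Optim. **26**, 602-634 (2016)
17. Burachik, RS, Sagastizábal, CA, Svaiter, BF: $\varepsilon$-Enlargements of maximal monotone operators: theory and applications. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 25-43. Kluwer, Dordrecht (1999)
18. Monteiro, RDC, Svaiter, BF: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim. **20**, 2755-2787 (2010)
19. Lyons, R, Peres, Y: Probability on Trees and Networks. Cambridge University Press, New York (2016)
20. Pisier, G: Remarques sur un résultat non publié de B. Maurey. In: Séminaire d'Analyse Fonctionnelle 1980-1981, Exp. V. École Polytechnique, Palaiseau (1981)
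21. Rockafellar, RT: Convex Analysis. Princeton University Press, Princeton (1970)
22. Rockafellar, RT, Wets, RJ-B: Variational Analysis. Springer, Berlin (1998)
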